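# A classification of the infeasibility measures minimized by Kort–Bertsekas augmented Lagrangian methods

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study Kort–Bertsekas augmented Lagrangian methods with bounded multipliers and approximate global solution of the subproblems. We ask which functions of the constraint violations are minimized by their limit points on every infeasible problem. We show that a nonconstant measure that works for all initial penalty parameters is, outside countably many spheres, a monotone function of a $p$-norm, $1\le p\le\infty$. When the multipliers may be chosen freely in their box, we characterize the penalty functions that have such a measure. For a fixed initial penalty parameter other measures appear, and we determine all those that are continuous and strictly increasing along a coordinate axis. Finally, we consider the usual safeguarded update for convex analytic constraints on a polytope, with a first-order stopping test in the subproblems. In this setting, regular variation of the penalty with index $1<p\le\infty$ suffices for the violations to converge to a vector of least $p$-norm.

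## 1 Introduction

When the constraints of an optimization problem are inconsistent, an augmented Lagrangian method is expected to return a point that violates them as little as possible. The meaning of "as little as possible" is set implicitly by the penalty function.

For the quadratic Powell–Hestenes–Rockafellar (PHR) penalty, the violation is minimized in the Euclidean norm. This is known for methods with safeguarded multipliers and global subproblems [8,9], and for the classical method in convex programming [3,11,12]. Variants that impose priorities among the constraints appear in [4,20].

Gonçalves, Melo and Prudente [13] studied the large family of penalties of Kort and Bertsekas [5,16]. They proved an asymptotic inequality for the whole family and extracted an infeasibility measure from it in some examples. Power penalties gave $p$-norms. Exponential penalties gave the maximum norm, under an additional assumption on the multipliers. Each of these results identifies the measure of a given penalty. We know of no result that says which measures are possible, or which penalties have one.

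In this paper, we address these two questions for the algorithm of [13]. The main results are the following.

- If the initial penalty parameter is arbitrary, then a nonconstant measure is a monotone function of a $p$-norm outside countably many spheres, and the penalty varies regularly or rapidly (Theorem 6). No continuity, symmetry or homogeneity of the measure is assumed. Linear problems in one variable already force the conclusion.
- For arbitrary bounded multipliers, we give a necessary and sufficient condition for such a measure to exist (Theorem 7).
- If the initial penalty parameter is fixed, the possible measures are generated by the associative, commutative, monotone and nonexpansive operations that are compatible with the penalty growth factor (Theorem 4). Here we require continuity and strict monotonicity along one axis.
- For the safeguarded update on convex analytic constraints over a polytope, with a first-order stopping test, the necessary condition of Theorem 6 is also sufficient when $p>1$ (Theorem 9).

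In particular, the additional assumption of [13] can be removed for the hyperbolic cosine penalty, but not for the exponential one.

Some ingredients have antecedents. Lemma 5 is a variant of classical facts on regular variation [6], on the characterization of $p$-norms [10] and on scaling limits of means [17]. The polygonal paths in Proposition 2 follow Samuelson's reconstruction of indifference curves from observed choices [19]. Lemma 3 is a half-line counterpart of the approximation of associative copulas by Archimedean ones [15]. Lexicographic limits are known for the pure exponential penalty [1,2], and an oscillating loss with a divergent regularization path appears in [14].

Section 2 presents the penalty functions and the algorithm. Section 3 contains the classification. Section 4 treats convex constraints, Sect. 5 gives examples, and Sect. 6 concludes.

**Notation** We write $\|\cdot\|_p$ for the $p$-norm, $e_i$ for the coordinate vectors and $y_+$ for the componentwise positive part of $y$. The nonnegative and positive reals are $\mathbb R_+$ and $\mathbb R_{++}$, and $Y:=\mathbb R^m_+\setminus\{0\}$. For $S\subset\{1,\dots,m\}$, the vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere. We set $c^\infty:=\infty$ for $c>1$.

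## 2 General Lagrangian function and algorithm

Fix $m\ge2$. The problems under study have the form

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in\Omega,\tag{1}$$

with continuous $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$, and with $\Omega$ nonempty and compact. We always assume that (1) is infeasible, that is, $g(x)_+\in Y$ for all $x\in\Omega$.

The Kort–Bertsekas augmented Lagrangian is

$$L(x,\lambda,\rho)=f(x)+\frac1\rho\sum_{i=1}^mW(\rho g_i(x),\lambda_i),\tag{2}$$

where, for $s\in\mathbb R$ and $t\ge0$:

(H1) $W$ is $C^1$ on $\mathbb R\times\mathbb R_{++}$, and $W(s,\cdot)$ has a right derivative at $0$;

(H2) $t\mapsto W(s,t)$ is concave;

(H3) $W(\cdot,t)$ is convex and differentiable, and it touches its tangent at $s_0$ only at $s_0$ whenever $s_0>0$ or $W'_s(s_0,t)>0$;

(H4) $W(0,t)=0$ and $W'_s(0,t)=t$;

(H5) $W'_s(s,t)\to0$ as $s\to-\infty$;

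(H6) $W(\cdot,t)$ is bounded below;

(H7) $W(s,t)/s\to\infty$ as $s\to\infty$.

By (H3) and (H5), $W(\cdot,t)$ is nondecreasing. The next two examples come from [5,13].

**Example 1** Let $\phi$ be $C^1$ and strictly convex, with $\phi(0)=\phi'(0)=0$ and $\phi'(s)\to\pm\infty$ as $s\to\pm\infty$. Then

$$W(s,t)=\min_{r\ge s}\,[tr+\phi(r)]\tag{3}$$

satisfies (H1)–(H7) and equals $ts+\phi(s)$ for $s\ge0$. The PHR penalty corresponds to $\phi(s)=s^2/2$.

**Example 2** The family also contains the exponential penalty

$$W(s,t)=t(e^s-1)+\tfrac13(s_+)^3,\tag{4}$$

and the rational penalty, equal to $ts+ts^2+s^3$ for $s\ge0$ and to $ts/(1-s)$ for $s<0$.

The parameters $\gamma>1$, $0<\tau<1$ and $\Lambda>0$ are fixed throughout. The following is Algorithm 1 of [13], where $\Lambda$ is called $\lambda_{\max}$.

**Algorithm 1** Choose $\rho_1>0$, $\lambda^1\in[0,\Lambda]^m$ and bounded positive tolerances $\{\varepsilon_k\}$. For $k=1,2,\dots$:

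*Step 1.* Find $x^k\in\Omega$ with

$$L(x^k,\lambda^k,\rho_k)\le L(z,\lambda^k,\rho_k)+\varepsilon_k\quad\forall z\in\Omega,\tag{5}$$

and put $\nu_i^k:=W'_s(\rho_kg_i(x^k),\lambda_i^k)$.

*Step 2.* Take $\rho_{k+1}=\rho_k$ if $k=1$ or $\|\nu^k-\lambda^k\|_\infty\le\tau\|\nu^{k-1}-\lambda^{k-1}\|_\infty$. Otherwise take $\rho_{k+1}=\gamma\rho_k$.

*Step 3.* Choose $\lambda^{k+1}\in[0,\Lambda]^m$.

The usual choice in Step 3 is the safeguarded update [7,13]

$$\lambda_i^{k+1}=\min\{\nu_i^k,\Lambda\}.\tag{6}$$

A *run* is an infeasible problem (1) together with a sequence generated for it by Algorithm 1. We write

$$w:=W(\cdot,\Lambda),\qquad w_0:=W(\cdot,0),\qquad\Gamma(\rho_1):=\{\rho_1\gamma^j:j=0,1,\dots\}.$$

The next lemma collects some basic estimates, essentially contained in [5,13].

**Lemma 1** *There is $B\ge0$ such that, for all $t\in[0,\Lambda]$:*

(i) *$w_0(s_+)-B\le W(s,t)\le w(s_+)$ for all $s$;*

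(ii) *$W'_s(s,t)\ge t+w_0(s)/s>t$ for $s>0$, and $W'_s(s,t)<\Lambda$ for $s<0$.*

*Moreover, in every run $\rho_k\to\infty$, so $\rho_k$ takes every value in $\Gamma(\rho_1)$, and there is $C$ such that*

$$\sum_iw_0(\rho_kg_i(x^k)_+)\le\sum_iw(\rho_kg_i(z)_+)+C\rho_k\qquad\forall k,\ \forall z\in\Omega.\tag{7}$$

*Proof* The function $t\mapsto W(s,t)-ts$ is concave and nonnegative on $\mathbb R_+$, hence nondecreasing. Thus $w_0(s)+ts\le W(s,t)\le w(s)$ for $s\ge0$. For $s\le0$ we have $0\ge W(s,t)\ge\min\{w_0(s),w(s)\}$, and (H6) completes (i).

The first part of (ii) follows from $sW'_s(s,t)\ge W(s,t)$ and from $w_0>0$ on $\mathbb R_{++}$, a consequence of (H3). If $s<0$ and $W'_s(s,t)\ge\Lambda$, then $W'_s(\cdot,t)=\Lambda$ on $[s,0]$, which contradicts (H3).

Let $\delta:=\min_\Omega\|g_+\|_\infty>0$. By (ii), $\|\nu^k-\lambda^k\|_\infty\ge w_0(\rho_1\delta)/(\rho_1\delta)$ for all $k$. So the test in Step 2 fails infinitely often. Finally, (7) follows from (5) and (i). □

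## 3 Infeasibility measures

**Definition 1** A function $\Phi:Y\to\mathbb R$ is an *infeasibility measure*, or simply a *measure*, for a family of runs if every limit point $x^*$ of every run in the family satisfies

$$\Phi(g(x^*)_+)\le\Phi(g(z)_+)\qquad\forall z\in\Omega.$$

Constant functions are always measures. Given $\Phi$, we put $\theta(r):=\Phi(re_1)$ for $r>0$.

A run is *elementary* if

$$f=0,\qquad\Omega=[0,1],\qquad g(x)=(1-x)y+xv\quad\text{with }y,v\in Y,$$

the subproblems are solved exactly, $\lambda^1=(\Lambda,\dots,\Lambda)$, and (6) is used. Since $g\ge0$ on $\Omega$, the multipliers of such a run never change. Hence $x^k$ minimizes $F_{\rho_k}\circ g$, where

$$F_\rho(y):=\sum_iw(\rho y_i).$$

### 3.1 Aggregation functions

**Definition 2** An *aggregation function* is a function $A(y)=y_1\oplus\dots\oplus y_m$ on $\mathbb R^m_+$, where $\oplus$ is a commutative and associative operation on $\mathbb R_+$ such that

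$$a\oplus0=a,\qquad0\le a'\oplus b-a\oplus b\le a'-a\quad\text{for }a'\ge a.\tag{8}$$

Such a function is nondecreasing, is 1-Lipschitz for $\|\cdot\|_1$, and lies between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. By the Arzelà–Ascoli theorem, every sequence of aggregation functions has a locally uniformly convergent subsequence. The limit is again an aggregation function.

If $h:\mathbb R_+\to\mathbb R_+$ is convex and strictly increasing, with $h(0)=0$, then

$$A[h](y):=h^{-1}\Big(\sum_ih(y_i)\Big)$$

is an aggregation function, because $h^{-1}$ is concave. Let $u$ be the inverse of $w$ on $\mathbb R_+$. The choice $h=w(\rho\,\cdot)$ gives

$$A_\rho(y):=\frac{u(F_\rho(y))}\rho,\qquad\text{with}\qquad A_{c\rho}(y)=\frac{A_\rho(cy)}c\quad(c>0).\tag{9}$$

The following proposition shows that a measure must respect every limit of these functions.

**Proposition 2** *Let $\Phi$ be a measure for the elementary runs with a given $\rho_1$. Suppose that $A_\rho\to A$ along an infinite set $\Gamma'\subset\Gamma(\rho_1)$. Then $\Phi$ is nondecreasing, and*

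$$\theta(r')\le\Phi(y)\le\theta(r'')\qquad\text{whenever }0<r'<A(y)<r''.\tag{10}$$

*Proof* For $y,v\in Y$,

$$\langle\nabla F_\rho(y),v-y\rangle>0\text{ for infinitely many }\rho\in\Gamma'\quad\Longrightarrow\quad\Phi(y)\le\Phi(v).\tag{11}$$

Indeed, by convexity, the elementary run defined by $y$ and $v$ then has $x^k=0$ infinitely often. Since $w'>0$ on $\mathbb R_+$, it follows that $\Phi$ is nondecreasing.

Next we merge two coordinates. Let $0<y_i\le y_j$ with $i\ne j$. Denote by $y[a,b]$ the vector $y$ with $y_i$ and $y_j$ replaced by $a$ and $b$. We claim that

$$\Phi(y[0,b'])\le\Phi(y)\le\Phi(y[0,b''])\qquad\text{if }0<b'<y_i\oplus y_j<b''.\tag{12}$$

For $a\in[0,y_i]$, define $b_\rho(a)\ge y_j$ by $w(\rho a)+w(\rho b_\rho(a))=w(\rho y_i)+w(\rho y_j)$. Then $b_\rho(0)\to y_i\oplus y_j$ along $\Gamma'$, and

$$\kappa_\rho(a):=-b'_\rho(a)=\frac{w'(\rho a)}{w'(\rho b_\rho(a))}\in[0,1]$$

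is nondecreasing in $a$.

Take an integer $N$ with $\delta:=y_i/N<1$, and put $a_l:=y_i-l\delta$ for $0\le l\le N$. After shrinking $\Gamma'$, there are $\kappa_l\in[0,1]$ with $|\kappa_\rho(a_l)-\kappa_l|<\delta$ for all $l$ and all $\rho\in\Gamma'$. Define

$$b_l^+:=y_j+\delta\sum_{q=0}^{l-1}(\kappa_q+\delta),\qquad b_l^-:=y_j+\delta\sum_{q=1}^{l}(\kappa_q-\delta).$$

Note that $b_l^-\ge y_j-\delta y_i>0$. Since

$$\delta\kappa_\rho(a_{q+1})\le b_\rho(a_{q+1})-b_\rho(a_q)\le\delta\kappa_\rho(a_q),$$

we have $b_l^-\le b_\rho(a_l)\le b_l^+$. Therefore

$$\frac{w'(\rho a_l)}{w'(\rho b_l^+)}<\kappa_l+\delta,\qquad\frac{w'(\rho a_l)}{w'(\rho b_l^-)}>\kappa_l-\delta.$$

The first inequality says that $F_\rho$ has positive derivative at $y[a_l,b_l^+]$ toward $y[a_{l+1},b_{l+1}^+]$. The second says the same at $y[a_l,b_l^-]$ toward $y[a_{l-1},b_{l-1}^-]$. Repeated use of (11) gives

$$\Phi(y[0,b_N^-])\le\Phi(y)\le\Phi(y[0,b_N^+]).$$

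Moreover, $b_N^-\le y_i\oplus y_j\le b_N^+$ and $b_N^+-b_N^-\le\delta(1+2y_i)$. Taking $N$ large and using the monotonicity of $\Phi$, we obtain (12).

Now let $0<r'<r''$. By continuity, there is $s$ with $r'<s\oplus s<r''$. Applying (12) to $s(e_i+e_j)$ in both orders gives $\Phi(r'e_j)\le\Phi(r''e_i)$ for $i\ne j$. Together with monotonicity, this proves (10) when $y$ has one nonzero entry.

The general case follows by induction on the number of nonzero entries. Indeed, $A(y[0,y_i\oplus y_j])=A(y)$. So in (12) we may choose $b'$ and $b''$ such that the values of $A$ at $y[0,b']$ and $y[0,b'']$ lie in $]r',r''[$. □

### 3.2 Fixed initial penalty parameter

To construct a penalty with a prescribed measure, we need an approximation lemma.

**Lemma 3** *For every aggregation function $A$ there is a convex, strictly increasing $h$, with $h(0)=0$, such that $A-A[h]$ is bounded on $\mathbb R^m_+$.*

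*Proof* Let $s^{(q)}$ be the $\oplus$-sum of $q$ copies of $s$. By (8), the increments $s^{(q+1)}-s^{(q)}$ are nonnegative and nonincreasing in $q$. If $d=\lim_qs^{(q)}$ is finite, then $d\oplus d=d$.

Starting from $d_0=0$, put

$$s_j:=d_j+1,\qquad d_{j+1}:=\lim_qs_j^{(q)},\qquad N_j:=\min\{q\ge1:s_j^{(q)}\ge d_{j+1}-1\}.$$

If $d_{j+1}=\infty$, put $N_j=\infty$ and stop. The points $s_j^{(q)}$ with $1\le q\le N_j$ form *block* $j$. These points and $0$ are the *nodes*, and they form a strictly increasing unbounded sequence. Gaps inside a block are at most $1$, because $s_j\oplus s_j\le d_j\oplus d_j+2=s_j+1$. The gap preceding $s_j$ lies in $[1,2]$.

Let $h$ be affine between nodes, with $h(0)=0$ and $h(s_j^{(q)})=qM_j$. Here $M_0=1$, and $M_{j+1}\ge mN_jM_j$ is so large that the slope does not decrease at the last node of block $j$. The slope does not decrease at interior nodes of a block either, since the gaps are nonincreasing. If $N_j>1$, the slope is at most $M_j$ on the left of $s_j$ and at least $M_j$ on the right. Hence $h$ is convex.

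Let $y\ne0$ have nodes as entries. Let $j$ be the highest block that occurs, and let $q$ be the sum of the superscripts of the entries in that block. The other entries have $\oplus$-sum at most $d_j$, and their $h$-values add up to at most $M_j$. Thus

$$s_j^{(q)}\le A(y)\le s_j^{(q+1)},\qquad qM_j\le\sum_ih(y_i)\le(q+1)M_j.$$

If $q<N_j$, both $A(y)$ and $A[h](y)$ lie in $[s_j^{(q)},s_j^{(q+1)}]$. Otherwise both lie in $[s_j^{(N_j)},s_{j+1}]$, since $\sum_ih(y_i)\le mN_jM_j\le M_{j+1}$. In either case they differ by at most $2$. Both functions are Lipschitz and all gaps are at most $2$, so the lemma follows. □

**Theorem 4** *Fix $\rho_1>0$. Let $\Phi:Y\to\mathbb R$ be such that $\theta$ is continuous and strictly increasing. The following are equivalent:*

(i) *for some $W$ satisfying (H1)–(H7), $\Phi$ is a measure for the elementary runs with this $\rho_1$;*

(ii) *for some $W$ of the form (3), $\Phi$ is a measure for all runs with this $\rho_1$;*

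(iii) *$\Phi=\theta\circ A$, where $A$ is an aggregation function with $A(\gamma y)=\gamma A(y)$ for all $y$.*

*Proof* Clearly (ii) implies (i). Assume (i). By (10), every limit of $A_\rho$ along a subset of $\Gamma(\rho_1)$ equals $\theta^{-1}\circ\Phi$ on $Y$. So $A_\rho$ converges along $\Gamma(\rho_1)$, and (9) with $c=\gamma$ gives (iii).

Assume (iii). Apply Lemma 3 to the aggregation function $\rho_1A(\cdot/\rho_1)$. The resulting $h$ satisfies

$$A[h](\rho y)=\rho A(y)+O(1)\qquad\text{uniformly for }y\in\mathbb R^m_+,\ \rho\in\Gamma(\rho_1).\tag{13}$$

Define $W$ by (3), with

$$\phi(s):=\int_0^{|s|}\ln(1+r)\,[h(r+1)-h(r)]\,dr.$$

The integrand is continuous, strictly increasing, unbounded and zero at $0$. So $\phi$ is admissible in Example 1.

We have $\int_a^b[h(r+1)-h(r)]\,dr=\int_b^{b+1}h-\int_a^{a+1}h$. Hence, for $0<\delta<1$ and large $s$, convexity of $h$ gives

$$(1-\delta-1/s)\ln(1+\delta s)\,h(s)\le\phi(s)\le\ln(1+s)\,h(s+1).$$

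Also, $h^{-1}(cT)$ lies between $h^{-1}(T)$ and $c\,h^{-1}(T)$ for all $c,T>0$. It follows that

$$\chi_\rho(a):=\frac1\rho\,h^{-1}\Big(\frac{\phi(\rho a)}{\ln\rho}\Big)\to a\qquad(\rho\to\infty).$$

The convergence is locally uniform on $\mathbb R_+$, because $\chi_\rho$ is monotone.

On $\mathbb R_+$ we have $w_0=\phi$ and $w(s)=\phi(s)+\Lambda s$. So (7) holds with $\phi$ on both sides and a larger $C$. Divide it by $\ln\rho_k$ and apply the concave, subadditive function $h^{-1}$. With $\chi_{\rho_k}$ acting componentwise, we get

$$A[h]\big(\rho_k\chi_{\rho_k}(g(x^k)_+)\big)\le A[h]\big(\rho_k\chi_{\rho_k}(g(z)_+)\big)+O(\rho_k/\ln\rho_k).$$

Dividing by $\rho_k$ and using (13), we obtain $A(g(x^*)_+)\le A(g(z)_+)$ for every limit point $x^*$. This proves (ii). □

**Remark 1** These measures can be far from norms. Put $a\oplus b:=\min\{a+b-\gamma^j,\gamma^{j+1}\}$ if $a,b\in[\gamma^j,\gamma^{j+1}]$ for some $j\in\mathbb Z$, and $a\oplus b:=\max\{a,b\}$ otherwise. This operation satisfies the conditions in (iii). For $\gamma=10$, it accumulates the violations in the highest decade, up to the top of that decade, and ignores the others.

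### 3.3 Arbitrary initial penalty parameter

For $c>0$, replacing $(f,g,\varepsilon_k,\rho_k)$ by $(cf,cg,c\varepsilon_k,\rho_k/c)$ turns a run into a run with the same $x^k$ and $\lambda^k$. We call this a *rescaling*. Thus a measure that works for every $\rho_1$ is one that remains valid when the common unit of the constraints changes. The measures found in [13] are of this kind.

We say that $w$ has *index* $p\in[1,\infty]$ if

$$\lim_{s\to\infty}\frac{w(cs)}{w(s)}=c^p\qquad\forall c>1.$$

This is regular variation for $p<\infty$ and rapid variation for $p=\infty$ [6].

**Lemma 5** *The functions $A_\rho$ converge as $\rho\to\infty$ if, and only if, $w$ has an index $p$. The limit is then $\|\cdot\|_p$.*

*Proof* If $w$ has index $p$, then $F_\rho(y)/w(\rho r)$ is eventually smaller than $1$ for $r>\|y\|_p$, and eventually larger than $1$ for $0<r<\|y\|_p$. Hence $A_\rho(y)\to\|y\|_p$.

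Conversely, suppose that $A_\rho$ converges. For each positive integer $q$,

$$\frac{u((q+1)T)}{u(T)}=A_{u(T)}\Big(\frac{u(qT)}{u(T)}\,e_1+e_2\Big).$$

By induction, $c_q:=\lim_{T\to\infty}u(qT)/u(T)$ exists. The sequence $\{c_q\}$ is nondecreasing, $c_{qq'}=c_qc_{q'}$, and $1\le c_2\le2$. Comparing powers of $q$ with powers of $2$ gives $c_q=q^\alpha$, where $\alpha=\log_2c_2\in[0,1]$.

It follows that $u(dT)/u(T)\to d^\alpha$ for rational $d>0$ and, by monotonicity, for all $d>0$. Take $T=w(s)$ and $c>1$. Then, for large $s$, we have $d\,w(s)<w(cs)$ if $d^\alpha<c$, and $d\,w(s)>w(cs)$ if $d^\alpha>c$. So $w$ has index $1/\alpha$. □

**Theorem 6** *Let $\Phi$ be a nonconstant measure for the elementary runs with arbitrary $\rho_1>0$. Then $w$ has an index $p\in[1,\infty]$, the function $\theta$ is nondecreasing, and*

$$\theta(r')\le\Phi(y)\le\theta(r'')\qquad\text{whenever }0<r'<\|y\|_p<r''.\tag{14}$$

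*In particular, $\Phi(y)=\theta(\|y\|_p)$ outside countably many spheres of the $p$-norm. If $\Phi$ is also a measure for a family of runs closed under rescaling, then $\|\cdot\|_p$ is a measure for that family.*

*Proof* Let $s_j\to\infty$, and write $s_j=c_j\gamma^{q_j}$ with $c_j\in[1,\gamma]$ and $q_j\in\mathbb Z$. Taking for $\rho_1$ a limit point of $\{c_j\}$, we see that, along a subsequence,

$$r_j/s_j\to1\qquad\text{for some }r_j\in\Gamma(\rho_1).\tag{15}$$

By (9), $A_{r_j}$ and $A_{s_j}$ have the same limits along this subsequence. So Proposition 2 applies to every member of the set $\mathcal A$ of subsequential limits of $A_\rho$ as $\rho\to\infty$. Again by (9), $\mathcal A$ is invariant under $A\mapsto cA(\cdot/c)$ for $c>0$.

We claim that there are no $0<r<r'$ such that

$$\theta(cr')\le\theta(cr)\qquad\forall c>0.\tag{16}$$

Otherwise the nondecreasing function $\theta$ would be constant on each interval $[cr,cr']$, hence on $\mathbb R_{++}$. By (10), $\Phi$ would be constant.

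Suppose that $A(y)<r<r'<A'(y)$ for some $A,A'\in\mathcal A$ and $y\in Y$. Applying (10) to $cA(\cdot/c)$ and $cA'(\cdot/c)$ gives $\theta(cr')\le\Phi(cy)\le\theta(cr)$, which is (16). Therefore $\mathcal A$ has a single element. Lemma 5 now gives the index and (14). A monotone function has countably many discontinuities, which gives the assertion about spheres.

Finally, suppose that a run in the given family has $\|g(z)_+\|_p<r<r'<\|g(x^*)_+\|_p$. Its rescalings and (14) give

$$\theta(cr')\le\Phi(cg(x^*)_+)\le\Phi(cg(z)_+)\le\theta(cr)\qquad\forall c>0.$$

This is again (16), a contradiction. □

We can now characterize the penalties for which Algorithm 1 has a measure.

**Theorem 7** *The family of all runs of Algorithm 1 has a nonconstant measure if, and only if, $w$ has an index $p\in[1,\infty]$ and*

$$\text{for every }c>1,\qquad w(s)\le w_0(cs)\quad\text{for all large }s.\tag{17}$$

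*In this case $\|\cdot\|_p$ is a measure, and every measure satisfies (14).*

*Proof* Assume the two conditions and fix $c>1$. By (17), $w(s/c)-w_0(s)$ is bounded above on $\mathbb R_+$. So (7) gives

$$F_{\rho_k}(g(x^k)_+/c)\le F_{\rho_k}(g(z)_+)+C'\rho_k.$$

The function $u$ is subadditive, and $u(C'\rho)/\rho\to0$ by (H7). Hence

$$A_{\rho_k}(g(x^k)_+/c)\le A_{\rho_k}(g(z)_+)+o(1).$$

By Lemma 5, $\|g(x^*)_+\|_p\le c\,\|g(z)_+\|_p$ for each limit point $x^*$. Letting $c\downarrow1$ shows that $\|\cdot\|_p$ is a measure.

Conversely, suppose that a nonconstant measure exists. By Theorem 6, it satisfies (14), $w$ has an index $p$, and $\|\cdot\|_p$ is a measure. If (17) fails, there are $c>1$ and $s_j\to\infty$ with $w_0(cs_j)<w(s_j)$. Take $\rho_1$ and $r_j$ as in (15), and take $1<b<a<c$. Then $w_0(ar_j)<w(br_j)$ for large $j$.

Consider $f=0$, $\Omega=\{0,1\}$, $g(0)=ae_1$ and $g(1)=be_2$. Use $\lambda^k=\Lambda e_2$ for all $k$, and solve the subproblems exactly. Then $x^k=0$ whenever $\rho_k=r_j$ with $j$ large. So $0$ is a limit point, although $\|g(0)\|_p>\|g(1)\|_p$. This contradiction proves (17). □

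**Remark 2** Condition (17) always holds in Example 1, since $\Lambda s+\phi(s)\le c\,\phi(s)\le\phi(cs)$ for large $s$. For that class, a nonconstant measure valid for all $\rho_1$ therefore exists exactly when $\phi$ has an index. By Theorem 6, this remains true if only runs that use (6) are admitted.

## 4 Convex constraints and the safeguarded update

Condition (17) is needed because a small multiplier can make a violated constraint look cheap. In this section we show that, for a large class of convex constraints, the update (6) corrects this effect. We consider runs with the following properties:

(C1) $\Omega$ is a polytope, $f$ is $C^1$, and each $g_i$ is convex and real analytic on $\mathbb R^n$;

(C2) the multipliers are updated by (6);

(C3) $\langle\nabla_xL(x^k,\lambda^k,\rho_k),z-x^k\rangle\ge-\varepsilon_k$ for all $k$ and all $z\in\Omega$.

Exact minimizers satisfy (C3). So do the points accepted by the stopping rule of [13, Sect. 4.1], by the estimates given there. For convex $f$, (C3) implies (5).

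Assume that $w$ has index $p\in\,]1,\infty]$. For $p<\infty$, let $\Psi(y):=\|y\|_p$. For $p=\infty$, let $\Psi(y)$ be the nonincreasing rearrangement of $y$, and order these values lexicographically. In both cases $\Psi$ is strictly increasing in each coordinate on $\mathbb R^m_+$. Define

$$S_k:=\{i:\lambda_i^k=\Lambda\},\qquad V(S):=\min_{z\in\Omega}\Psi\big((g(z)_+)_S\big).$$

The minimum exists by compactness. The next lemma shows that the sets $S_k$ of saturated multipliers behave like the working sets of an exchange method.

**Lemma 8** *Assume (C1)–(C3), and let $w$ have index $p\in\,]1,\infty]$. Suppose that $x^k\to x^*$, $S_k=S$ and $S_{k+1}=S'$ for $k$ in an infinite set $K$. Then $V(S')\ge V(S)$. If equality holds, then $x^*$ minimizes $\Psi(g(\cdot)_+)$ on $\Omega$.*

*Proof* All limits are taken along $K$. We have $0\le\nu_i^k<\Lambda$ for $i\notin S'$. So (C3) and the convexity of $g$ give a constant $C$ with

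$$\sum_{i\in S'}\nu_i^k\,\big(g_i(z)-g_i(x^k)\big)\ge-C\qquad\forall z\in\Omega,\ k\in K.\tag{18}$$

Put $y:=g(x^*)_+$. By Lemma 1(ii), $g_i(x^k)\ge0$ for $i\in S'$, so $y_i=g_i(x^*)$ for these $i$. The same lemma and (H7) show that $\nu_i^k\to\infty$ if $y_i>0$. Hence $y$ vanishes outside $S'$.

Fix $z$ attaining $V(S')$, and put $v:=(g(z)_+)_{S'}$.

*Claim 1: if $v_i<y_i$, there is $j$ with $v_j>y_j$ and $\limsup\nu_j^k/\nu_i^k>0$.*

Let $z^k:=x^k+(z-x^*)/2$, which tends to $\bar z:=(x^*+z)/2$. The linear inequalities defining $\Omega$ that are active at $x^*$ hold at $z^k$. The others hold strictly at $\bar z$. So $z^k\in\Omega$ for large $k$.

Let $j\in S'$ satisfy $v_j\le y_j$, so that $g_j(z)\le g_j(x^*)$. Then $g_j(z^k)\le g_j(x^k)$ for large $k$. This is clear if $g_j(\bar z)<g_j(x^*)$. Otherwise $g_j$ is constant on $[x^*,z]$ and, being analytic, on $x^*+\mathbb R(z-x^*)$. A finite convex function that is constant on a line is constant on each parallel line [18, Theorem 8.6]. Thus $g_j(z^k)=g_j(x^k)$ in this case.

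For the index $i$, the difference $g_i(z^k)-g_i(x^k)$ has a limit not exceeding $(v_i-y_i)/2<0$. Therefore (18), applied at $z^k$, gives

$$\nu_i^k\le C'\Big(1+\sum_{j:\,v_j>y_j}\nu_j^k\Big)$$

for large $k$. Since $\nu_i^k\to\infty$, Claim 1 follows.

*Claim 2: $\Psi(v)>\Psi(y_S)$ unless $v=y_S$.*

*Case 1* ($p<\infty$). The convex functions $s\mapsto w(\rho_ks)/w(\rho_k)$ converge on $\mathbb R$ to the differentiable function $(s_+)^p$. So their derivatives converge locally uniformly [18, Theorem 25.7]. Hence $\rho_k\nu_i^k/w(\rho_k)\to py_i^{p-1}$ for $i\in S$. For $i\in S'\setminus S$, convexity and $g_i(x^k)\ge0$ give

$$\rho_k\nu_i^k\big(g_i(z)-g_i(x^k)\big)\le W(\rho_kg_i(z),\lambda_i^k)\le w(\rho_kv_i).$$

Multiply (18) by $\rho_k/w(\rho_k)$, which tends to $0$. Since $y$ and $v$ vanish outside $S'$, we obtain

$$\sum_{i\in S}py_i^{p-1}(v_i-y_i)+\sum_{i\notin S}v_i^p\ge0.$$

Consequently,

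$$\|v\|_p^p-\|y_S\|_p^p\ge\sum_{i\in S}\big[v_i^p-y_i^p-py_i^{p-1}(v_i-y_i)\big]\ge0.$$

If the two norms are equal, strict convexity gives $v_S=y_S$, and then $v=y_S$.

*Case 2* ($p=\infty$). The claim is clear if $v\ge y_S$. Otherwise, among the $i\in S$ with $v_i<y_i$, choose one with the largest $y_i$. Take $j$ from Claim 1. If $y_j<y_i$, choose $y_j<a<b<c<y_i$. For large $k$, convexity and Lemma 1(i) give

$$\nu_j^k\le\frac{w(\rho_kb)}{\rho_k(b-a)},\qquad\nu_i^k=w'(\rho_kg_i(x^k))\ge\frac{w(\rho_kc)}{\rho_kc}.$$

Then $\nu_j^k/\nu_i^k\to0$, contrary to the choice of $j$. So $v_j>y_j\ge y_i$.

By the choice of $i$, we have $\max\{v_l,y_i\}\ge\max\{(y_S)_l,y_i\}$ for all $l$, with strict inequality for $l=j$. The same comparison holds after sorting $v$ and $y_S$. At the first position where it is strict, the sorted entry of $v$ exceeds both $y_i$ and the sorted entry of $y_S$. All earlier entries of the two sorted vectors coincide. This proves Claim 2.

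We conclude that $V(S')=\Psi(v)\ge\Psi(y_S)\ge V(S)$. If equality holds, then $v=y_S\le y$, and Claim 1 forces $v=y$. Thus $\Psi(y)=V(S')\le V(\{1,\dots,m\})$. □

**Theorem 9** *Assume (C1)–(C3), and let $w$ have index $p\in\,]1,\infty]$. Then $g(x^k)_+$ converges to the unique minimizer of $\Psi$ on $\{g(z)_+:z\in\Omega\}$. In particular, every limit point of $\{x^k\}$ minimizes $\|g(\cdot)_+\|_p$ on $\Omega$.*

*Proof* There are finitely many pairs $(S,S')$, and Lemma 8 applies to each pair that occurs infinitely often as $(S_k,S_{k+1})$. So $V(S_k)$ is eventually nondecreasing. It takes finitely many values, so it is eventually constant. By the equality case of Lemma 8, every limit point minimizes $\Psi(g(\cdot)_+)$.

Suppose that $y\ne y'$ are two minimizing violation vectors. By convexity, some $z\in\Omega$ has $g(z)_+\le\bar y:=(y+y')/2$. It suffices to show that $\Psi(\bar y)<\Psi(y)$. For $p<\infty$ this is strict convexity. For $p=\infty$, $y'$ is a permutation of $y$. Hence, for each $l$, the sum of the $l$ largest entries of $\bar y$ is at most that of $y$, which gives $\Psi(\bar y)\le\Psi(y)$. Equality is impossible because $\|\bar y\|_2<\|y\|_2$. □

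Elementary runs satisfy (C1)–(C3). So Theorems 6 and 9 have the following consequence.

**Corollary 10** *Suppose that $w$ does not have index $1$. The family of all runs satisfying (C1)–(C3) has a nonconstant measure if, and only if, $w$ has an index.*

## 5 Examples

### 5.1 Some standard penalties

Table 1 applies Theorems 7 and 9 to the five types of penalty tested in [13]. For the hyperbolic cosine, no assumption on the multipliers is needed beyond Step 3.

**Table 1** Nonconstant measures valid for every $\rho_1$

| Penalty | Index | (17) | All runs | Runs with (C1)–(C3) |
|---|---|---|---|---|
| PHR | $2$ | yes | 2-norm | 2-norm |
| (3) with $\phi=\lvert s\rvert^\alpha/\alpha$, $\alpha>1$ | $\alpha$ | yes | $\alpha$-norm | $\alpha$-norm |
| (3) with $\phi=\cosh s-1$ | $\infty$ | yes | maximum norm | maximum norm |
| Exponential (4) | $\infty$ | no | none | maximum norm |
| Rational | $3$ | yes | 3-norm | 3-norm |

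### 5.2 A perturbation of the PHR penalty

For $0<\eta<1/8$, let

$$\phi(s)=\tfrac12s^2\big(1+\eta\sin\ln(1+s^2)\big).$$

This function is analytic and satisfies $\phi''\ge1-8\eta$, so it is admissible in Example 1. The ratio $\phi(e^{\pi/2}s)/\phi(s)$ has no limit. By Theorem 6, no nonconstant measure works for all $\rho_1$, even on linear problems in one variable.

On the other hand, let $\gamma=e^\pi$ and fix $\rho_1$. Dividing (7) by $\rho_k^2$ shows that

$$\Phi(y)=\sum_{i:\,y_i>0}y_i^2\big(1+\eta\sin(2\ln(\rho_1y_i))\big)$$

is a measure for all runs with this $\rho_1$, in agreement with Theorem 4.

### 5.3 The exponential penalty with the safeguarded update

Let $W$ be given by (4), let $f=0$, and use (6). The next two problems show that convexity and polyhedrality cannot be omitted from (C1). They also show that the assumption on the multipliers in [13, Corollary 4] cannot be dropped.

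**Problem 1** Let $\Omega=[0,1]$, $D=2\gamma+5$, and

$$g_1(x)=2-2(\gamma+2)(1-x),\qquad g_2(x)=(1-x)(1+Dx),$$

with any further constraints identically zero. We have $g_2>1$ on $]0,1-1/D[$ and $g_1>1$ on $[1-1/D,1]$. So $0$ is the only minimizer of $\|g(\cdot)_+\|_\infty$, with value $1$.

Suppose that $x^k\to0$. For large $k$ we have $g_1(x^{k-1})\le-2\gamma$, so (6) gives $\lambda_1^k\le\Lambda e^{-2\rho_k}$ and $\lambda_2^k=\Lambda$. Then

$$\rho_kL(1,\lambda^k,\rho_k)\le\Lambda+\tfrac83\rho_k^3,\qquad\rho_kL(x^k,\lambda^k,\rho_k)\ge\Lambda(e^{\rho_k/2}-2),$$

which contradicts (5). Thus every such run has a limit point that does not minimize the maximum violation. Since $w$ has index $\infty$, Theorem 6 shows that the family of runs using (4) and (6) has no nonconstant measure at all.

**Problem 2** Let $m=3$ and $g(x)=x$. Put $\beta_j:=\frac12\exp(-\rho_1\gamma^j)$ and

$$P_j:=(3+\beta_j^2,\ 2-\beta_j,\ \zeta_j),$$

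where $\zeta_j=-4\gamma-1$ for even $j$ and $\zeta_j=4$ for odd $j$. Let $\Omega$ be the convex hull of the closure of $\{P_j\}$, and solve the subproblems exactly. For large $k$ we have $\lambda_1^k=\lambda_2^k=\Lambda$.

Write $x^k$ as a convex combination of points $(3+\beta^2,2-\beta,\zeta)$ of that closure, and let $E$ denote the corresponding average. Let $\rho:=\rho_k=\rho_1\gamma^j$ and $Q:=e^{3\rho}+e^{2\rho}-\rho e^{3\rho}\beta_j^2$. The inequality $e^s\ge1+s$ gives

$$e^{\rho x_1^k}+e^{\rho x_2^k}\ge Q+\rho e^{3\rho}E(\beta-\beta_j)^2.$$

At $P_j$, the same sum of exponentials equals $Q+O(\rho^2)$. Hence, if

$$\lambda_3^ke^{\rho\zeta_j}\le\Lambda,\tag{19}$$

comparison with $P_j$ gives $E(\beta/\beta_j-1)^2=O(\rho^2e^{-\rho})$. Since $\beta_{j+1}/\beta_j\to0$, the weight of $P_j$ tends to $1$. So $x^k-P_j\to0$ along the iterations that satisfy (19).

Condition (19) holds whenever $j$ is even. At the last iteration $k$ with a given large even $j$, we therefore have $x_3^k\le-4\gamma$, and so $\lambda_3^{k+1}\le\Lambda e^{-4\rho_{k+1}}$. Thus (19) holds at iteration $k+1$ too. It follows that $(3,2,4)$ is a limit point, although the violation $(3,2,0)$ is attainable.

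## 6 Conclusions

We studied which infeasibility measures a Kort–Bertsekas method with bounded multipliers can minimize. If the measure must work for every initial penalty parameter, only monotone functions of $p$-norms occur, up to countably many spheres. Theorem 7 identifies the penalties that have one. If that parameter is fixed, the measures that are continuous and strictly increasing along an axis are exactly the increasing transforms of aggregation functions with $A(\gamma y)=\gamma A(y)$.

Two questions about the particular update (6) remain open. On general problems, Theorem 6 gives a necessary condition and Theorem 7 a sufficient one. They coincide for the class of Example 1, but we have not determined the exact condition for every penalty. In the setting of Sect. 4, penalties of index $1$ that violate (17) are not covered.
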